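# On the Impossibility of Approximating Bayesian Networks with Tractable Probabilistic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate compilation replaces a distribution in which inference is hard by a nearby one in which it is easy. Existing lower bounds mostly concern a particular circuit class, or show that an approximator of an unnormalized target is hard to find. We ask: *does a simple Bayesian network always have a small tractable approximator, if any architecture and any amount of compilation time are allowed?* We construct two-layer networks of bounded degree on $N$ binary variables such that, in **every** distribution within total variation distance $1-2^{-cN}$, marginals are $\mathsf{NP}$-hard under nonuniform reductions, even up to a factor $2^{cN}$. Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, every polynomial-size model with tractable marginals therefore has exponentially small overlap with these networks and KL divergence $\Omega(N)$. Both bounds are optimal up to the constant $c$. More generally, we prove a dichotomy for two-layer networks built from any fixed conditional probability table: either a query can be answered exactly in polynomial time, or some networks have no tractable approximator even in this weak sense. The dichotomy covers marginals, virtual evidence and, for deterministic tables, MAP.

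## 1 Introduction

Tractable probabilistic models restrict their structure in order to answer queries exactly. The available classes keep growing, from decomposable probabilistic circuits (PCs) [6] to probabilistic generating circuits [26] and sums of squares [18]. No such class is expected to represent all Bayesian networks compactly and exactly, since the classical arguments of knowledge compilation [23, 8] would then give $\mathsf{NP}\subseteq\mathsf{P/poly}$. Those arguments, however, use evidence of exponentially small probability, which a learned model is free to get wrong. They leave room for a tractable class that approximates every Bayesian network well.

Leland and Choi [15] studied approximation in $f$-divergence. They proved that it is $\mathsf{NP}$-hard, given an unnormalized distribution, to construct a model with tractable marginals within total variation distance $\epsilon<1/4$. Li et al. [16] extended this to continuous densities. These reductions hide a SAT instance in the target and read the answer from an event of constant probability. They do not exclude that a small approximator *exists*. Nor do they apply to Bayesian networks, where the probability of such an event can be estimated by sampling. Leland and Choi ask what happens for larger $\epsilon$ and for other tractable classes, and whether any modeling guarantee yields relative approximation of queries.

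Other lower bounds restrict the architecture [19, 9, 27], require pointwise approximation of an unnormalized target [17], or give $\mathsf{SZK}$-hardness of constructing an evaluator when some variables are hidden [2]. There is also a folklore cryptographic argument: a tractable approximator of the distribution of $(y,F(y))$ inverts $F$. It requires one-way functions, whose existence is not known to follow from worst-case hardness of $\mathsf{NP}$.

This leaves the question: *can a distribution be so hard that every distribution resembling it is hard too, for worst-case reasons alone?* We show that this is the rule.

1. We give a dichotomy for two-layer networks, in which allowing error $1-2^{-cN}$ does not move the boundary of exact tractability (Theorem 3.2). The hard targets are normalized, and can be sampled and evaluated in linear time.
2. We show that any distribution having slight overlap with a constant-factor *blow-up* of a network gives access to the marginals of almost the whole network, including exponentially small ones (Theorem 3.5).
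3. For networks without extreme probabilities, we show that total variation error $\epsilon$ on a polynomial blow-up gives *relative* error $O(\epsilon)$ for each marginal and conditional of the original (Theorem 5.1).

## 2 Preliminaries

**Notations.** All variables are binary, logarithms are in base 2, and $H$ is the binary entropy. *Evidence* $\mathbf e$ is a partial assignment, and $\mathbf x\models\mathbf e$ means that $\mathbf x$ extends it. The *overlap* of two distributions is
$$\mathrm{ov}(P,Q)=\sum_{\mathbf x}\min\{P(\mathbf x),Q(\mathbf x)\}=1-D_{\mathsf{TV}}(P\Vert Q).$$
It cannot decrease when the same randomized map is applied to both.

### 2.1 Queries and Tractable Models

We consider marginal, maximum-a-posteriori and virtual evidence queries:
$$\mathrm{MAR}_Q(\mathbf e)=Q(\mathbf e),\qquad \mathrm{MAP}_Q(\mathbf e)=\max_{\mathbf x\models\mathbf e}Q(\mathbf x),\qquad \mathrm{VE}_Q(\lambda)=\sum_{\mathbf x}Q(\mathbf x)\prod_i\lambda_i(x_i),$$
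where the weights $\lambda_i(x_i)\in[0,1]$ are rational. MAR is a special case of VE. Decomposable PCs with weights of either sign, sums of squares, determinantal point processes and probabilistic generating circuits all support VE; see [5].

**Definition 2.1 (Tractability).** An *oracle with gap $\Gamma>1$* receives a query and a rational threshold $\tau>0$. It must answer "high" if the value is at least $\Gamma\tau$ and "low" if the value is at most $\tau/\Gamma$. A family of distributions is *tractable* for a query if polynomial-size Boolean circuits implement an oracle with gap 2.

Every family of polynomial-size models with a polynomial-time inference algorithm is tractable in this sense, however the models were obtained.

### 2.2 Two-Layer Networks and Their Blow-Ups

A *two-layer network* $B$ has a set $V$ of $n$ *roots*, which are independent fair bits, and a set of *gates*, which are independent given the roots. Each gate $z$ has parents $\mathrm{pa}(z)\subseteq V$ and a rational conditional probability table. We write $P$ for the joint distribution of roots and gates.

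The network has *degree at most $\Delta$*, where $\Delta\ge2$, if each gate has between 1 and $\Delta$ parents and each root has at most $\Delta$ children. It then has at most $\Delta n$ gates. For $W\subseteq V$, the subnetwork $B[W]$ consists of $W$ and the gates whose parents all lie in $W$.

**Definition 2.2 ($g$-network).** Let $g:\{0,1\}^r\to[0,1]\cap\mathbb Q$. In a *$g$-network*, each gate equals 1 with probability $g(u_1,\dots,u_r)$, where each $u_i$ is a root or a negated root. Repetitions are allowed.

**Definition 2.3 (Blow-up).** The network $B^{(K)}$ has $K$ copies of each root. For each gate $z$ and each choice of one copy of every parent of $z$, it has one copy of $z$ with the same table. Its distribution is $P^{(K)}$.

An *address* $a\in[K]^V$ selects a copy of $B$ inside $B^{(K)}$. We write $\mathbf x[a]$ for the values of an assignment $\mathbf x$ on this copy, and $\mathbf e@a$ for evidence on $B$ placed on this copy. A blow-up of a $g$-network is a $g$-network. For constant $K$ and $\Delta$, it has bounded degree and $\Theta(n)$ variables.

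## 3 Hard Queries Remain Hard in Every Approximator

### 3.1 The Dichotomy

**Definition 3.1 (Robust hardness).** Let $(P_\ell)$ be a polynomial-time constructible family of networks on $N$ variables, with $\ell\le N\le\mathrm{poly}(\ell)$. It is *robustly hard* for a query if there is $c>0$ such that the following holds for all large $\ell$. For every distribution $Q$ with
$$D_{\mathsf{TV}}(P_\ell\Vert Q)\le1-2^{-cN},$$
some circuit of size $\mathrm{poly}(\ell)$ decides satisfiability of all 3-CNF formulas on $\ell$ variables, given any oracle with gap $2^{cN}$ for that query on $Q$.

Call $g$ a *parity* if it is Boolean-valued and affine over $\mathbb F_2$.

**Theorem 3.2 (Dichotomy).** *Fix a table $g$ and a row below. If $g$ meets the condition, the query can be answered exactly in polynomial time on all $g$-networks. Otherwise, some family of $g$-networks of bounded degree is robustly hard for that query.*

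| Query | Condition on $g$ |
|---|---|
| VE | $g$ depends on at most one argument |
| MAR | $g$ depends on at most one argument, or is a parity |
| MAP (Boolean-valued $g$) | $g^{-1}(0)$ and $g^{-1}(1)$ are both definable by linear systems over $\mathbb F_2$, or both by 2-CNFs |

The tractable cases are familiar from exact classifications [22, 7, 10]. What is new is that approximation adds none.

**Corollary 3.3.** *Suppose $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. If $(P_\ell)$ is robustly hard for a query and $(Q_\ell)$ is tractable for it, then for infinitely many $\ell$,*
$$D_{\mathsf{TV}}(P_\ell\Vert Q_\ell)>1-2^{-cN},\qquad \min\{D_{\mathsf{KL}}(P_\ell\Vert Q_\ell),D_{\mathsf{KL}}(Q_\ell\Vert P_\ell)\}>cN-1.$$

*Proof.* If the first inequality failed for all large $\ell$, substituting the inference circuits for the oracle would give polynomial-size circuits for SAT. The second follows from the Bretagnolle–Huber inequality $\mathrm{ov}(P,Q)\ge2^{-D_{\mathsf{KL}}(P\Vert Q)-1}$ [4]. ∎

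The bounds are tight up to $c$. The uniform distribution has overlap at least $2^{-N}$ and forward divergence at most $N$, and a point mass at a mode has reverse divergence at most $N$. The assumption is also necessary: if $\mathsf{NP}\subseteq\mathsf{P/poly}$, approximate counting [25] makes $P_\ell$ itself tractable under Definition 2.1.

We note three special cases.

- Every table with entries in $(0,1)$ that depends on at least two arguments is hard for marginals, however weak the dependence. Leaky noisy-OR and sigmoid tables are examples.
- XOR networks have tractable marginals and MAP, but some cannot be approximated by any of the circuit classes in Section 2.1. Broadrick et al. [5] proved the corresponding separation for exact representation, assuming $\mathsf{FP}\ne\#\mathsf P$.
- Networks of binary ORs have tractable MAP, but some have no approximator with tractable marginals.

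The last case does not need negations, which gives a particularly simple target. The proof is in Appendix A.2.

**Proposition 3.4 (Pairwise ORs).** *Consider the joint distribution of $k$ fair bits and the ORs of all their pairs. There is $c>0$ such that, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, every family with tractable marginals has overlap less than $2^{-ck}$ with it for infinitely many $k$.*

A single point mass already has overlap $2^{-k}$.

### 3.2 Querying an Approximator through a Window

An approximator $Q$ may put nearly all its mass on impossible assignments, and it may miss nearly all possible ones. We deal with both problems by conditioning most of a blow-up on ordinary values and placing the query in the part that remains.

Choose a set $L_v\subseteq[K]$ of size $R$ for each root $v$. The *interior* of $L=(L_v)$ consists of these root copies and the gates having all their parents among them, so it is a copy of $B^{(R)}$. The *exterior* consists of the other root copies and the gates with no interior parent.

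A *window of width $R$* is a triple $\omega=(L,a,\mathbf w)$, where $a\in\prod_vL_v$ and $\mathbf w$ is an assignment of the exterior with $P^{(K)}(\mathbf w)>0$. In a *random window*, $L$ is uniform, and given $L$ we independently draw $a$ uniformly and $\mathbf w$ from $P^{(K)}$. Define
$$Q_\omega(\mathbf e)=\frac{Q(\mathbf w,\mathbf e@a)}{P^{(K)}(\mathbf w)}.$$
This takes one marginal query to $Q$, and the denominator is an explicit product. Interior and exterior are independent under $P^{(K)}$, so $Q=P^{(K)}$ gives $Q_\omega=P$.

For $\beta\in(0,1/2]$ and an assignment $\xi$ covering $B[W]$, define the *smoothed weight*
$$\pi_W(\xi)=2^{-|W|}\prod_{\text{gates }z\text{ of }B[W]}\max\{P(\xi_z\mid\xi_{\mathrm{pa}(z)}),\beta\}.$$
For evidence $\mathbf e$ on $B[W]$, let $\pi_W(\mathbf e)$ be the sum of these weights over its completions on $B[W]$. Deleting a root removes at most $\Delta+1$ factors, each at least $\beta$. Hence
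$$\pi_{W'}(\xi)\le\beta^{-(\Delta+1)|W\setminus W'|}\,\pi_W(\xi)\qquad(W'\subseteq W).\tag{1}$$

**Theorem 3.5 (Recovery).** *For every $\Delta$, even integer $q$ and $\epsilon\in(0,1)$, there are $\epsilon_1>0$ and $R$ such that for every $\beta\in(0,1/2]$ there is $K$ with the following property.*

*Let $B$ have $n\ge9/\epsilon$ roots, degree at most $\Delta$, and table entries that are multiples of $1/q$. Suppose $\mathrm{ov}(P^{(K)},Q)\ge2^{-\epsilon_1n}$. Then there are a set $W$ with $|V\setminus W|\le\epsilon n$ and $2(\Delta+1)n$ windows $\omega_j=(L_j,a_j,\mathbf w_j)$ of width $R$ such that, for all evidence $\mathbf e$ on $B[W]$,*
$$2^{-\epsilon n}P(\mathbf e)\ \le\ \min_jQ_{\omega_j}(\mathbf e)\ \le\ 2^{\epsilon n}\pi_W(\mathbf e).\tag{2}$$
*If all tables are Boolean-valued and $P(\mathbf e)>0$, then for every $j$ we also have*
$$\mathrm{MAP}_Q(\mathbf w_j,\mathbf e@a_j)\ge2^{-(R+2)n}P^{(K)}(\mathbf w_j).\tag{3}$$

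We prove this in Section 4. The fact that $R$ does not depend on $\beta$ is needed for MAP.

### 3.3 Proof of the Dichotomy

A single network must serve all formulas of a given size. We therefore use the following form of the PCP theorem.

**Theorem 3.6 (Feige and Jozeph [12]).** *There are constants $d\ge1$ and $\delta\in(0,1)$ and a polynomial-time map from 3-CNFs $\varphi$ on $\ell$ variables to 3-CNFs $\psi$ with $m\ge\ell$ clauses such that:*

- *the variables in each clause position depend only on $\ell$, and only their signs depend on $\varphi$;*
- *each variable occurs in between 1 and $d$ clauses;*
- *if $\varphi$ is satisfiable then so is $\psi$, and otherwise every assignment violates at least $\delta m$ clauses.*

This is the reduction proving Theorems 1 and 5 of [12], followed by the expander degree reduction of [20], whose added clauses do not depend on the signs. Short clauses are padded by repeating a literal.

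A *gadget* is a $g$-network with designated terminal roots, together with evidence on some of its other variables. Its *likelihood* $\Lambda$ is the probability of that evidence as a function of the terminals. The next proposition is proved in Appendix A.1.

**Proposition 3.7 (Clause gadgets).**

*(a) If $g$ fails the MAR condition, then for every $M\ge1$ there are a three-terminal gadget and a rational $p>0$ such that $0<\Lambda(1,1,1)\le2p/M$ and $p\le\Lambda(u)\le2p$ for all other $u$.*

*(b) If a Boolean-valued $g$ fails the MAP condition, some three-terminal gadget has a likelihood that vanishes exactly at $(1,1,1)$.*

*Proof of Theorem 3.2.* **Tractable cases.** If $g$ depends on at most one argument, the distribution is a product of stars and VE is a direct summation. If $g$ is a parity, evidence is a linear system in the roots, and Gaussian elimination counts its solutions. For Boolean-valued $g$, the MAP value is $2^{-n}$ if the evidence is consistent and 0 otherwise. Under the stated condition, Gaussian elimination or 2-SAT decides which.

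**The network.** Fix a gadget from Proposition 3.7. Let $B$ have a root for each of the at most $3m$ variables of $\psi$. For each clause position and each of the eight sign patterns, attach a fresh copy of the gadget whose terminals are the negations of the three literals. Then $B$ depends only on $\ell$, has bounded degree $\Delta$, and has $n=\Theta(m)$ roots.

Choose a constant $\epsilon$ with $\epsilon n\le\delta m/(2d)$. We specify $\beta$ below, take $K$ from Theorem 3.5, and set $P_\ell=P^{(K)}$. Since $N=\Theta(n)$, we can choose $c>0$ with $cN\le\min\{\epsilon_1n,m\}$.

Given $Q$, the circuit stores $W$, the windows and the numbers $P^{(K)}(\mathbf w_j)$. On input $\varphi$ it computes $\psi$. Call a clause *active* if the gadget for its sign pattern, including the terminals, lies in $B[W]$. Let $m'$ be the number of active clauses, and let $\mathbf e$ be the union of their gadgets' evidence. At most $d\epsilon n\le\delta m/2$ clauses are inactive. Thus, if $\varphi$ is unsatisfiable, every assignment violates at least $\delta m/2$ active clauses.

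**MAR.** Use gadget (a) with $M\ge2^{20/\delta}$. Replace each conditional gate probability in it by its maximum with $\beta$. As $\beta\to0$, the resulting smoothed likelihood tends to $\Lambda$, which is positive. Choose a constant $\beta$ for which it is at most $2\Lambda$ and $(1+\beta)^{\Delta n}\le2^m$.

If $\varphi$ is satisfiable, then $P(\mathbf e)\ge2^{-3m}p^{m'}$. If it is not, summing out each gate outside the active gadgets costs a factor at most $1+\beta$, so
$$\pi_W(\mathbf e)\le2^m(4p)^{m'}M^{-\delta m/2}\le2^{-7m}p^{m'}.$$
By (2), $\min_jQ_{\omega_j}(\mathbf e)$ is at least $2^{-4m}p^{m'}$ in the first case and at most $2^{-6m}p^{m'}$ in the second. The circuit queries each $(\mathbf w_j,\mathbf e@a_j)$ with threshold $2^{-5m}p^{m'}P^{(K)}(\mathbf w_j)$, and accepts if every answer is "high".

**MAP.** Use gadget (b). If $\varphi$ is satisfiable, then $P(\mathbf e)>0$ and (3) applies. Otherwise every completion of $\mathbf e$ has at least $\delta m/2$ gates whose value has conditional probability zero. Since MAP is at most MAR, (2) gives some $j$ with
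$$\frac{\mathrm{MAP}_Q(\mathbf w_j,\mathbf e@a_j)}{P^{(K)}(\mathbf w_j)}\le2^{(\Delta+1)n}\beta^{\delta m/2}.$$
Because $R$ does not depend on $\beta$, a small enough constant $\beta$ makes this at most $2^{-(R+4)n}$. The circuit uses the thresholds $2^{-(R+3)n}P^{(K)}(\mathbf w_j)$.

**VE.** The only case not covered by MAR is a parity of at least two arguments. Then $g'=\frac14+\frac12g$ fails the MAR condition. Let $(P'_\ell)$ be a family of $g'$-networks that is robustly hard for MAR, and let $P_\ell$ have the same wiring with table $g$.

Flipping each gate independently with probability $1/4$ maps $P_\ell$ to $P'_\ell$. It maps $Q$ to some $Q'$ with $\mathrm{ov}(P'_\ell,Q')\ge\mathrm{ov}(P_\ell,Q)$. Every marginal of $Q'$ is a VE query on $Q$ with weights in $\{0,\frac14,\frac34,1\}$, so $(P_\ell)$ is robustly hard for VE. ∎

## 4 Recovering Marginals from Exponentially Small Overlap

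We prove the two sides of (2) separately. The upper bound is a counting lemma in the style of the regularity method [14]. The lower bound is a weighted shattering argument, based on the compression technique of Alon [1] and Frankl [13].

Give each variable of a blow-up an independent uniform *source* in $[q]$. A root equals 1 if its source is at most $q/2$. A gate equals 1 if its source is at most $q$ times the applicable table entry. The source vector $s$ then determines a sample $\mathbf x(s)$ of the blow-up.

Let $Z(v)$ be the set of children of $v$ in $B$. Let $N(v)$ be the set of other roots sharing a child with $v$, and put $N[v]=N(v)\cup\{v\}$, so that $|N[v]|\le\Delta^2$. An event is *local to $v$* if it depends only on the sources of copies of $N[v]\cup Z(v)$.

**Proposition 4.1.** *Suppose each root has a local event of probability at most $4^{-\Delta^4/\eta}$. Then more than $\eta n$ of these events occur with probability at most $2^{-n}$.*

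*Proof.* Each $N[v]$ meets $N[v']$ for at most $\Delta^4$ roots $v'$. Hence any set of more than $\eta n$ roots contains at least $\eta n/\Delta^4$ roots with disjoint sets $N[v]$. Their events are independent, so they all occur with probability at most $4^{-n}$. Take a union bound over the $2^n$ sets. ∎

### 4.1 An Ordinary Exterior Bounds the Frequency of Every Pattern

Fix an assignment $\mathbf x$ of $B^{(K)}$, a root $v$ and a tuple $b\in[K]^{N(v)}$. Together with $b$, each $i\in[K]$ selects a copy of $(v,Z(v))$. Call $b$ *$\alpha$-accurate* if these two distributions are within total variation distance $\alpha$:

- the empirical distribution of the values of $\mathbf x$ on these $K$ copies;
- the distribution of $(v,Z(v))$ under $P$, given that $N(v)$ takes the values that $\mathbf x$ has at $b$.

The root $v$ is *$\alpha$-perfect* in $\mathbf x$ if every $b$ is $\alpha$-accurate. It is *$\alpha$-regular* if all but an $\alpha$ fraction are.

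Perfection is local to $v$. Under $P^{(K)}$, the $K$ copies are independent given the root values at $b$. Hoeffding's inequality and a union bound over tuples and events give
$$\Pr_{\mathbf x\sim P^{(K)}}[v\text{ is not }\alpha\text{-perfect}]\le K^{\Delta^2}2^{2^{\Delta+1}}e^{-2\alpha^2K}.\tag{4}$$

**Proposition 4.2.** *Let $K\ge2\Delta^2R/\alpha$, and let $\mathbf x$ and $\mathbf x^\circ$ agree on the exterior of $L$. Every root that is $(\alpha/2)$-perfect in $\mathbf x^\circ$ is $\alpha$-regular in $\mathbf x$.*

*Proof.* At most a fraction $\Delta^2R/K\le\alpha$ of the tuples $b$ use an interior root. For any other $b$, the two assignments agree at $b$ and on all copies with $i\notin L_v$. Their empirical distributions thus differ by at most $R/K\le\alpha/2$. ∎

Put $D=(\Delta+1)\Delta^2$ and $\kappa=2\alpha\beta^{-D}$.

**Proposition 4.3 (Counting).** *Suppose every root in $W$ is $\alpha$-regular in $\mathbf x$. For every assignment $\xi$ of $B[W]$ and a uniform address $a$,*
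$$t(W):=\Pr_a\big[\mathbf x[a]\text{ agrees with }\xi\text{ on }B[W]\big]\le(1+\kappa)^{|W|}\pi_W(\xi).$$

*Proof.* We use induction on $|W|$, the empty case being trivial. Pick $v\in W$ and let $\rho=\pi_W(\xi)/\pi_{W\setminus\{v\}}(\xi)$. Expose all coordinates of $a$ except $a_v$, and let $b$ be those in $N(v)$.

If $b$ is $\alpha$-accurate and agreement holds on $B[W\setminus\{v\}]$, then $a_v$ extends the agreement to $B[W]$ with probability at most $\rho+\alpha$. The event that $b$ is not $\alpha$-accurate has probability at most $\alpha$, and is independent of agreement on $B[W\setminus N[v]]$. Therefore
$$t(W)\le(\rho+\alpha)\,t(W\setminus\{v\})+\alpha\,t(W\setminus N[v]).$$
By (1), the smoothed weights of both smaller sets are at most $\beta^{-D}\pi_W(\xi)$. The induction hypothesis now bounds the right side by $(1+\kappa)^{|W|-1}(1+2\alpha\beta^{-D})\pi_W(\xi)$. ∎

### 4.2 A Small Overlap Contains Every Pattern

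For a function $f$ of the sources and a set $I$ of sources, let
$$\mu_f(I)=\min_{\sigma\in[q]^I}\mathbb E[f(s)\mid s_I=\sigma].$$
Let $I(a,W)$ be the set of sources of the copy of $B[W]$ at address $a$.

**Proposition 4.4 (Weighted shattering).** *For all $\Delta$, $q$ and $\eta\in(0,1)$ there is $R$ such that, for every network $B$ of degree at most $\Delta$, every $[0,1]$-valued function $f$ of the sources of $B^{(R)}$ satisfies*
$$\sum_{W:\,|V\setminus W|\le\eta n}\ \mathbb E_{a\in[R]^V}\,\mu_f(I(a,W))\ \ge\ (1-\eta)^n\big(\mathbb Ef-2^{-n}\big).$$

*Proof.* To *sort* $f$ along a coordinate $j$, rearrange its values in nondecreasing order on every line in direction $j$. This preserves the mean, and we claim that it increases no $\mu_f(I)$. If $j\notin I$, the conditional expectations are unchanged. If $j\in I$, take a minimizing $\sigma$ for $f$ and replace $\sigma_j$ by 1. The sorted function on the new fiber is pointwise at most $f$ on the old fiber.

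Every sort that changes $f$ strictly increases $\sum_sf(s)\sum_js_j$, and $f$ has finitely many rearrangements. Repeated sorting thus ends at a function $f^*$ that is nondecreasing in every coordinate. For every $I$,
$$\mu_f(I)\ge\mu_{f^*}(I)=q^{|I|}\,\mathbb E\big[f^*(s)\mathbf 1\{s_I\equiv1\}\big].\tag{5}$$

Call $v$ *rich* in $s$ if the following holds for every $b\in[R]^{N(v)}$ and $Z'\subseteq Z(v)$. For at least a fraction $(1-\eta)q^{-1-|Z'|}$ of the indices $i\in[R]$, the copies of $v$ and $Z'$ selected by $(i,b)$ all have source 1.

This event is local to $v$. By Hoeffding's inequality it fails with probability at most
$$R^{\Delta^2}2^\Delta\exp(-2\eta^2q^{-2\Delta-2}R).$$
Choose $R$ large enough for Proposition 4.1 to apply. Except with probability $2^{-n}$, the set $W(s)$ of rich roots then omits at most $\eta n$ roots.

Fix $s$ and choose the coordinates of $a$ on $W(s)$ one at a time. At each step, apply richness with $Z'$ equal to the set of gates of $B[W(s)]$ whose last parent is being chosen. With $I=I(a,W(s))$, whose size does not depend on $a$, this gives
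$$q^{|I|}\Pr_a[s_I\equiv1]\ge(1-\eta)^n.$$
Now average (5) over $a$, sum over $W$, and keep for each $s$ only the term $W=W(s)$. The vectors $s$ for which this term is absent contribute at most $2^{-n}$ to $\mathbb Ef^*=\mathbb Ef$. ∎

### 4.3 Combining the Bounds

*Proof of Theorem 3.5.* **Parameters.** Choose $\epsilon_1\in(0,1/2)$ with
$$\epsilon_1+H(\epsilon_1)-\log(1-\epsilon_1)\le\epsilon/3,$$
and take $R$ from Proposition 4.4 with $\eta=\epsilon_1$. Given $\beta$, choose $\alpha,\epsilon_2\in(0,1)$ such that
$$1+\kappa\le2^{\epsilon/6},\qquad\beta^{-(\Delta+1)\epsilon_2}\le2^{\epsilon/6}.$$
Call an assignment *ordinary* if all but at most $\epsilon_2n$ roots are $(\alpha/2)$-perfect in it. By (4) and Proposition 4.1, there is a constant $K\ge2\Delta^2R/\alpha$ for which a sample of $P^{(K)}$ is ordinary with probability at least $1-2^{-n}$.

**Good windows.** Let $G(\mathbf x)=\min\{P^{(K)}(\mathbf x),Q(\mathbf x)\}$ for ordinary $\mathbf x$, and $G(\mathbf x)=0$ otherwise. The function
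$$f(s)=G(\mathbf x(s))/P^{(K)}(\mathbf x(s))$$
takes values in $[0,1]$ and has mean at least $2^{-\epsilon_1n}-2^{-n}$.

Let $f_{L,\mathbf w}$ be the conditional expectation of $f$ given the exterior values $\mathbf w$ and the interior sources, viewed as a function of those sources. The interior sources are independent of $\mathbf w$, so $\mathbb E_{\mathbf w}\mathbb Ef_{L,\mathbf w}=\mathbb Ef$.

Apply Proposition 4.4 to each $f_{L,\mathbf w}$ and average. At most $2^{H(\epsilon_1)n}$ sets $W$ occur in the sum. For one of them, which we now fix, the quantity $\mu(\omega)=\mu_{f_{L,\mathbf w}}(I(a,W))$ satisfies
$$\mathbb E_\omega\,\mu(\omega)\ge2^{-H(\epsilon_1)n}(1-\epsilon_1)^n\big(2^{-\epsilon_1n}-2^{1-n}\big)\ge2\theta,\qquad\theta:=\tfrac14\,2^{-\epsilon n/3}.$$
Call $\omega$ *good* if $\mu(\omega)\ge\theta$. Since $\mu\le1$, a random window is good with probability at least $\theta$.

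**Lower bounds.** For evidence $\mathbf e$ on $B[W]$, the event $\mathbf e@a$ is determined by the sources in $I(a,W)$ and has probability $P(\mathbf e)$. For every good window, it follows that
$$Q_\omega(\mathbf e)\ge\frac{G(\mathbf w,\mathbf e@a)}{P^{(K)}(\mathbf w)}=\mathbb E\big[f_{L,\mathbf w}\mathbf 1\{\mathbf e@a\}\big]\ge\theta P(\mathbf e)\ge2^{-\epsilon n}P(\mathbf e).$$
Suppose the tables are Boolean-valued. Then an assignment in the support of $G$ is determined by its roots, so at most $2^{Rn}$ such assignments extend $\mathbf w$. Also, $P(\mathbf e)>0$ implies $P(\mathbf e)\ge2^{-n}$. Taking the largest term of $G(\mathbf w,\mathbf e@a)$ proves (3) for every good window.

**Upper bound.** The probability of drawing $\mathbf w$ cancels the denominator of $Q_\omega$, so
$$\mathbb E\big[\mathbf 1\{\omega\text{ good}\}Q_\omega(\mathbf e)\big]=\sum_{\mathbf x}Q(\mathbf x)\Pr_{L,a}\big[(L,a,\mathbf x_{\mathrm{ext}})\text{ is a good window and }\mathbf x[a]\models\mathbf e\big],\tag{6}$$
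where $\mathbf x_{\mathrm{ext}}$ is the restriction of $\mathbf x$ to the exterior of $L$.

A good window has $G(\mathbf w)>0$, so $\mathbf w$ extends to an ordinary assignment. By Proposition 4.2, if $\mathbf x$ contributes to (6), then its set $U$ of $\alpha$-regular roots omits at most $\epsilon_2n$ roots. This set depends only on $\mathbf x$, and $a$ is uniform on $[K]^V$. Apply Proposition 4.3 on $W\cap U$ to each completion of $\mathbf e$ on $B[W]$, and then use (1):
$$\Pr_a[\mathbf x[a]\models\mathbf e]\le(1+\kappa)^n\beta^{-(\Delta+1)\epsilon_2n}\pi_W(\mathbf e)\le2^{\epsilon n/3}\pi_W(\mathbf e).$$
Since $n\ge9/\epsilon$, we obtain
$$\mathbb E[Q_\omega(\mathbf e)\mid\omega\text{ good}]\le\theta^{-1}2^{\epsilon n/3}\pi_W(\mathbf e)\le\tfrac12\,2^{\epsilon n}\pi_W(\mathbf e).$$

Draw $2(\Delta+1)n$ independent windows, each conditioned on being good. By Markov's inequality, the upper bound in (2) fails for a given $\mathbf e$ with probability at most $4^{-(\Delta+1)n}$. There are at most $3^{(\Delta+1)n}$ choices of $\mathbf e$, so some list of windows works for all of them. ∎

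## 5 From Approximate Modeling to Relative Approximation of Queries

A small total variation distance to $P$ guarantees neither relative approximation of marginals nor absolute approximation of conditionals [15]. We show that a small distance to a blow-up of $P$ provides relative approximation of both. This is a form of self-correction in the sense of Blum, Luby and Rubinfeld [3].

**Theorem 5.1.** *Fix $\Delta$ and $\beta\in(0,1/2]$. For $n\ge2$ there is $K=O(n^2\log n)$ with the following property. Let $B$ have $n$ roots, degree at most $\Delta$, and table entries in $[\beta,1-\beta]$. If $D_{\mathsf{TV}}(P^{(K)}\Vert Q)\le\epsilon$, then for each evidence $\mathbf e$, a random window of width 1 satisfies*
$$\Pr_\omega\big[\,|Q_\omega(\mathbf e)-P(\mathbf e)|\le40\epsilon P(\mathbf e)\,\big]\ge4/5.$$

*Proof.* Here $\pi_V=P$. Take $\alpha=\beta^D/(4n)$, so that $(1+\kappa)^n<2$. By (4), there is $K=O(n^2\log n)$ with $K\ge2\Delta^2/\alpha$ such that all roots of a sample are $(\alpha/2)$-perfect with probability at least $9/10$.

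Let $A$ be the event that $\mathbf w$ extends to an assignment in which all roots are $(\alpha/2)$-perfect. Then $\Pr[A]\ge9/10$. Since $P^{(K)}(\mathbf w,\mathbf e@a)=P^{(K)}(\mathbf w)P(\mathbf e)$, the computation in (6) gives
$$\mathbb E\big[\mathbf 1_A\,|Q_\omega(\mathbf e)-P(\mathbf e)|\big]\le\sum_{\mathbf x}|Q(\mathbf x)-P^{(K)}(\mathbf x)|\ \Pr_{L,a}\big[(L,a,\mathbf x_{\mathrm{ext}})\in A,\ \mathbf x[a]\models\mathbf e\big].$$
By Proposition 4.2, all roots are $\alpha$-regular in every contributing $\mathbf x$. By Proposition 4.3, each probability on the right is then at most $2P(\mathbf e)$. The sum is therefore at most $4\epsilon P(\mathbf e)$, and Markov's inequality completes the proof. ∎

For $\epsilon<1/40$, apply the theorem to $\mathbf e$ and to $(\mathbf e',\mathbf e)$ with the same window. With probability at least $3/5$, the single conditional $Q(\mathbf e'@a\mid\mathbf w,\mathbf e@a)$ is within a factor $\frac{1+40\epsilon}{1-40\epsilon}$ of $P(\mathbf e'\mid\mathbf e)$, however unlikely $\mathbf e$ is. Taking medians increases the success probability.

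The result also covers bounded-degree Markov networks whose potentials have bounded ratios. Scale each potential into $[\beta,1-\beta]$, make it the table of a gate, and condition on all gates being 1.

Because random windows need no advice, we also get hardness of compilation under a uniform assumption.

**Corollary 5.2.** *Let $g$ take values in $(0,1)$ and depend on at least two arguments. Unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time algorithm turns every $g$-network, with probability at least $2/3$, into a model with polynomial-time marginals within total variation distance $1/100$.*

*Proof.* Use the network $B$ from the MAR reduction, with all clauses active. Then $P(\mathbf e)$ is either at least $2^{-3m}p^m$ or at most $(2p)^mM^{-\delta m}\le2^{-19m}p^m$. Compiling the blow-up of Theorem 5.1 distinguishes these cases with probability at least $\frac23\cdot\frac45>\frac12$. Thus $\mathsf{NP}\subseteq\mathsf{BPP}$, which implies $\mathsf{NP}=\mathsf{RP}$. ∎

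The networks can be sampled, so the corollary also applies to algorithms that learn from data.

## 6 Conclusion and Discussions

For two-layer networks built from a fixed table, approximation does not enlarge the set of tractable cases. This holds for any architecture and for error exponentially close to 1. The cost comes from supporting *all* queries. An autoregressive model with one fixed order represents our targets exactly. An any-order model whose conditionals come from one joint distribution computes marginals by the chain rule, and so is subject to the $\Omega(N)$ loss of Corollary 3.3.

The results have limits. The degree of the hard networks is a large constant, $c$ is small, and the hard evidence is chosen adversarially. It would be useful to know whether random sparse networks are robustly hard too. Our MAP classification covers only Boolean-valued tables. Finally, $\mathsf{NP}\not\subseteq\mathsf{P/poly}$ is the weakest possible assumption when inference may be approximate. For models with exact marginals, it remains open whether the hardness of $\#\mathsf P$ suffices.

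## References

[1] N. Alon. On the density of sets of vectors. *Discrete Math.*, 1983.

[2] A. Bhattacharyya, S. Gayen, S. Kandasamy, V. Raval, N. V. Vinodchandran. Efficient inference of interventional distributions. arXiv:2107.11712.

[3] M. Blum, M. Luby, R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *JCSS*, 1993.

[4] J. Bretagnolle, C. Huber. Estimation des densités: risque minimax. *Z. Wahrsch. Verw. Gebiete*, 1979.

[5] O. Broadrick, S. Agarwal, G. Van den Broeck, M. Bläser. The limits of tractable marginalization. *ICML*, 2025.

[6] Y. Choi, A. Vergari, G. Van den Broeck. Probabilistic circuits: A unifying framework for tractable probabilistic models. 2020.

[7] N. Creignou, M. Hermann. Complexity of generalized satisfiability counting problems. *Inf. Comput.*, 1996.

[8] A. Darwiche, P. Marquis. A knowledge compilation map. *JAIR*, 2002.

[9] A. de Colnet, S. Mengel. Lower bounds for approximate knowledge compilation. *IJCAI*, 2020.

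[10] M. Dyer, L. A. Goldberg, M. Jerrum. The complexity of weighted Boolean #CSP. *SIAM J. Comput.*, 2009.

[11] U. Feige, S. Goldwasser, L. Lovász, S. Safra, M. Szegedy. Interactive proofs and the hardness of approximating cliques. *JACM*, 1996.

[12] U. Feige, S. Jozeph. Universal factor graphs. *ICALP*, 2012. arXiv:1204.6484.

[13] P. Frankl. On the trace of finite sets. *J. Combin. Theory A*, 1983.

[14] J. Komlós, M. Simonovits. Szemerédi's regularity lemma and its applications in graph theory. In *Combinatorics, Paul Erdős is Eighty*, vol. 2, 1996.

[15] J. Leland, Y. Choi. On the hardness of approximating distributions with tractable probabilistic models. *NeurIPS*, 2025. arXiv:2506.01281.

[16] C. Li, Z. Tao, Y. Cong, J. Xu, Q. Zhao. On the approximation complexity of matrix product operator (MPO) Born machines. arXiv:2605.11471.

[17] C.-C. Lin, A. Jaech, X. Li, M. Gormley, J. Eisner. Limitations of autoregressive models and their alternatives. *NAACL*, 2021.

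[18] L. Loconte, S. Mengel, A. Vergari. Sum of squares circuits. *AAAI*, 2025.

[19] J. Martens, V. Medabalimi. On the expressive efficiency of sum product networks. arXiv:1411.7717.

[20] C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *JCSS*, 1991.

[21] I. G. Rosenberg. Reduction of bivalent maximization to the quadratic case. *Cahiers Centre Études Rech. Opér.*, 1975.

[22] T. J. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.

[23] B. Selman, H. Kautz. Knowledge compilation and theory approximation. *JACM*, 1996.

[24] A. Sinclair. *Algorithms for Random Generation and Counting*. Birkhäuser, 1993.

[25] L. Stockmeyer. On approximation algorithms for #P. *SIAM J. Comput.*, 1985.

[26] H. Zhang, B. Juba, G. Van den Broeck. Probabilistic generating circuits. *ICML*, 2021.

[27] Full rank and the cost of ordering set-multilinear branching programs. arXiv:2612.30968.

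## A Appendix: Complete Proofs

### A.1 Gadget Construction for Proposition 3.7

Call a function *realizable* if a positive rational multiple of it is the likelihood of a gadget. Both $g$ and $1-g$ are realizable. Realizable functions are closed under products, and under negating, identifying, fixing and summing out arguments. The last two operations turn a terminal into an observed or an unobserved root, respectively.

**Part (a).** *Step 1: some restriction $h$ of $g$ to two arguments depends on both and is not a parity.* Suppose not. Then $g$ has the same absolute difference along opposite edges of every square of the cube. Hence the absolute change in $g$ on flipping argument $i$ is a constant $c_i$.

At least two of these constants are positive. Every restriction to the corresponding two arguments is then a parity, so $g$ is Boolean-valued and all $c_i\in\{0,1\}$. This makes $g$ a parity, a contradiction.

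*Step 2: $h$ or $1-h$ is a nonsingular $2\times2$ matrix with at least three positive entries.* We have
$$\det h-\det(1-h)=h_{00}+h_{11}-h_{01}-h_{10}.$$
If $h$ is singular, write $h_{yy'}=\phi_y\phi'_{y'}$. The right side is then $(\phi_1-\phi_0)(\phi'_1-\phi'_0)$, which is nonzero because $h$ depends on both arguments. So, after exchanging $h$ and $1-h$ if necessary, $h$ is nonsingular.

If $h$ has only two positive entries, negate an argument if necessary to make it diagonal. Its diagonal entries are not both 1, since $h$ is not a parity. Then $1-h$ has at least three positive entries and determinant $(1-h_{00})(1-h_{11})-1\ne0$.

*Step 3: quadratic interactions.* Call the resulting matrix $h$, and negate arguments so that $h_{00},h_{01},h_{10}>0$. The product
$$h(y,y')\,h(1-y,0)\,h(0,1-y')$$
is proportional to the function that equals $\rho=h_{00}h_{11}/(h_{01}h_{10})\ne1$ at $(1,1)$ and equals 1 elsewhere. If $\rho=0$, this function is $1-yy'$, and we can also realize
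$$\sum_{t\in\{0,1\}}\big(1-t(1-y)\big)\big(1-t(1-y')\big)=2^{yy'}.$$
In either case, $\rho^{yy'}$ is realizable for some positive rational $\rho\ne1$.

Fixing an argument gives $\rho^y$, and negating it gives $\rho^{-y}$ up to a constant. Also $\rho^{-yy'}=\rho^{y(1-y')}\rho^{-y}$. Thus $\rho^F$ is realizable for every integer polynomial $F$ of degree at most two.

*Step 4: the clause.* Take Rosenberg's quadratization [21]
$$F(u,t)=u_1u_2-2t(u_1+u_2)+3t+tu_3.$$
It is nonnegative on Boolean inputs. It equals 1 for both values of $t$ when $u=(1,1,1)$, and its minimum over $t$ is 0 for every other $u$. Let $\sigma\le1/M$ be an integer power of $\rho$. The realizable function $\sum_t\sigma^{F(u,t)}$ equals $2\sigma$ at $(1,1,1)$ and lies in $[1,2]$ elsewhere, as required.

**Part (b).** Schaefer [22, Theorem 3.0] proved the following. Suppose the relations in a set $\mathcal S$ are not all Horn, not all dual Horn, not all affine, and not all definable by 2-CNFs. Then every Boolean relation is an existentially quantified conjunction of relations from $\mathcal S$, applied to variables and constants.

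Let $\mathcal S$ consist of $g^{-1}(0)$, $g^{-1}(1)$ and all their variants with negated arguments. The last two cases are excluded by hypothesis. If all these relations were Horn, or all dual Horn, closure under negation would make them both. They would then be closed under AND and OR, hence under majority, and hence be definable by 2-CNFs.

Schaefer's theorem therefore expresses $\{0,1\}^3\setminus\{(1,1,1)\}$. Use an unobserved root for each quantified variable, an observed root for each constant, and an observed gate for each constraint. ∎

### A.2 Pairwise ORs: Proof of Proposition 3.4

We use the conflict graph of [11], with vertices replicated as in the standard hardness proof for counting independent sets [24].

Take $\psi$ from Theorem 3.6. For each clause position and each assignment to its variables, create a *group* of $h=\lceil14/\delta\rceil$ roots. Two groups *conflict* if their assignments disagree on a variable. Add an OR gate for every pair of roots from conflicting groups. This network $B$ depends only on $\ell$, has bounded degree, and has $n=\Theta(m)$ roots.

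Apply Theorem 3.5 with constants $\epsilon,\beta$ such that $\epsilon n\le m$ and $(1+\beta)^n\le2^m$. Let $\mathbf e$ set to 1 all gates of $B[W]$, and all roots in $W$ whose group falsifies its clause. Then $P(\mathbf e)=2^{-|W|}S$, where $S$ is the number of assignments to $W$ that produce this evidence.

If $\psi$ is satisfiable, the roots in the $m$ groups of a satisfying assignment can be set freely, with all other roots equal to 1. Thus $S\ge2^{hm-m}$.

If $\psi$ is unsatisfiable, consider an assignment counted by $S$. The groups that contain a zero do not conflict, and each satisfies its clause. There are therefore at most $(1-\delta)m$ of them, among at most $8m$ groups. Thus
$$S\le2^{8m}2^{h(1-\delta)m}\le2^{hm-6m}.$$

Next we bound the smoothed weight. Consider a root assignment that respects the root evidence but violates $j$ gates. It contributes $2^{-|W|}\beta^j$ to $\pi_W(\mathbf e)$. Raising one parent of each violated gate to 1 changes at most $j$ roots and produces an assignment counted by $S$. The original is determined by that assignment and the set of changed roots. Hence $\pi_W(\mathbf e)\le(1+\beta)^nP(\mathbf e)$.

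By (2), the quantity $2^{|W|}\min_jQ_{\omega_j}(\mathbf e)$ is at least $2^{hm-2m}$ in the satisfiable case and at most $2^{hm-4m}$ otherwise. As in Section 3.3, the networks $B^{(K)}$ are robustly hard for MAR, with some constant $c$.

Finally, the gates of $B^{(K)}$ are ORs of distinct pairs among its $k=Kn\le N$ roots. Its distribution is therefore a marginal of the distribution of $k$ bits and all their pairwise ORs. A tractable model with overlap at least $2^{-ck}$ with the latter marginalizes to a tractable model with overlap at least $2^{-cN}$ with $P^{(K)}$. Corollary 3.3 completes the proof. ∎
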